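\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{condition}{Condition}
\newcommand{\pb}{\mathrm{P}}
\newcommand{\ex}{\mathrm{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\W}{\mathbb{W}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Bayes--Chernoff Limit for the\\ Isotonized Posterior in Deconvolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the deconvolution model $Z=X+Y$ with nonnegative $X$ and $Y$, Gili and Jongbloed obtain credible intervals for the distribution function of $X$ by isotonizing a Dirichlet process posterior. Their main theorem identifies the random limit of this posterior at the cube root scale. We give a short and elementary proof. Under the gamma representation of the posterior, the event of interest compares two infima of a sum of independent terms. One fourth moment inequality reduces these infima to minima over a finite grid. The multivariate central limit theorem, applied to several posterior draws at once, then gives all moments of the posterior probability. The proof uses no entropy bounds, no preliminary consistency result and no conditional or functional limit theorem. It also removes the assumption that the base measure of the prior has a bounded density.
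\end{abstract}

\section{Introduction}

A quantity of interest is often seen only after an independent nonnegative amount has been added to it. A time of infection, for instance, is seen only after an incubation period. Formally, we observe independent copies $Z_1,\dots,Z_n$ of $Z=X+Y$, where $X,Y\ge0$ are independent, $X$ has unknown distribution function $F_0$, and $Y$ has known density $k$. We write $G_0$ for the distribution of $Z$ and for its distribution function, and $g_0$ for its density. If a locally bounded function $p$ solves the Volterra equation
\begin{equation}\label{eq:volterra}
\int_0^s p(s-y)k(y)\,dy=s,\qquad s\ge0,
\end{equation}
then Fubini's theorem gives
\begin{equation}\label{eq:H0}
\int_{[0,s)}p(s-y)\,dG_0(y)=\int_0^sF_0(u)\,du .
\end{equation}
This suggests the following inversion. Fix $0<T<\infty$. For a probability measure $G$ on $[0,\infty)$, put
\[
H_G(s):=\int_{[0,s)}p(s-y)\,dG(y),\qquad \hat F_G(x):=(H_G^\star)'_+(x),
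\]
where $\star$ denotes the greatest convex minorant on $[0,T]$ and $'_+$ the right derivative. For the empirical measure $G=\mathbb G_n$, this is the isotonic inverse estimator $\hat F_n$ of van Es, Jongbloed and van Zuijlen \cite{EJZ}. Gili and Jongbloed \cite{GJ} instead give $G$ a Dirichlet process prior $\mathrm{DP}(\alpha)$, so that
\[
G\mid Z_1,\dots,Z_n\sim\mathrm{DP}(\alpha+n\mathbb G_n).
\]
They call the resulting law of $\hat F_G$ the \emph{Isotonic Inverse Posterior}.

We reprove their main result, Theorem~\ref{thm:bayes} below. Three choices keep the argument short.
\begin{itemize}
\item[(i)] \textbf{One process.} The event $\hat F_G(x)\le a$ is decided by comparing two infima of $H_G(s)-as$. The normalizing constant in the gamma representation of $G$ cancels from this comparison. Up to a negligible term, a single sum of i.i.d.\ terms remains.
\item[(ii)] \textbf{One inequality.} A fourth moment bound for this sum controls both its tails and its local oscillations. Only finitely many of its values then matter.
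\item[(iii)] \textbf{No conditional limits.} The $m$th moment of a posterior probability is an ordinary probability involving $m$ posterior draws. The ordinary central limit theorem therefore suffices.
\end{itemize}

\subsubsection*{Motivation and connections with the literature}

The random limit in Theorem~\ref{thm:bayes} was found by Chakraborty and Ghosal for projection posteriors in monotone regression \cite{CG1}, and they obtained a counterpart for monotone densities \cite{CG2}. Groeneboom and Jongbloed \cite{GrJ} derive the same limit for percentile bootstraps in regression, using martingale functional limit theorems. A sum of two Brownian motions also underlies the inconsistency of the bootstrap for the Grenander estimator \cite{Kos,SBW}.

For deconvolution, the only earlier proof we know is that of \cite{GJ}. It splits the local process into a sampling part and a posterior part, and each of these into a jump term and a remainder. The sampling part is taken from \cite{EJZ} and from empirical process theory. The posterior part is treated with a Bernstein inequality and Orlicz norms, a conditional central limit theorem, and a maximal inequality for VC classes. The proof then needs posterior consistency, a rate theorem for M-estimators and a conditional argmin lemma. We use none of these intermediate results.

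The ingredients of our proof are classical, and our contribution is their combination. The gamma representation is due to Ferguson \cite{Fer} and the switch relation to Groeneboom \cite{Gro}. Viewing $p$ as a jump plus a H\"older function comes from \cite{EJZ}. Lemma~\ref{lem:max} is Kolmogorov's dyadic argument, stopped at a finite mesh by monotonicity, as is customary for empirical distribution functions \cite{Bil}. The summation over shells in Lemma~\ref{lem:grid} is the device of Kim and Pollard \cite{KP}. Replacing a conditional limit by a joint limit for two replicates goes back to Hoeffding \cite{Hoe}; see B\"ucher and Kojadinovic \cite{BK}. Since our limit is random, we use all numbers of replicates, as in the theory of exchangeable sequences \cite{Ald}.

\section{Main results}

We impose Condition~2 of \cite{GJ} on the solution of \eqref{eq:volterra}.

\begin{condition}\label{cond}
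We have $0<p(0)=p(0+)<\infty$, and for some $\gamma>1/2$ the function $p$ is $\gamma$-H\"older on bounded subsets of $(0,\infty)$.
\end{condition}

The limit involves the constant
\[
\kappa:=\frac{2^{2/3}f_0(x)^{1/3}g_0(x)^{1/3}}{k(0)^{2/3}} .
\]
Densities are determined only almost everywhere, so the two point values need a meaning. We use the one on which the proof in \cite{GJ} relies: $k(0)=1/p(0)$, and $G_0$ is differentiable at $x$ with derivative $g_0(x)$. Appendix~\ref{app:B} comments on this and checks that $g_0(x)>0$. Throughout, $\W_1$ and $\W_2$ are independent two-sided standard Brownian motions vanishing at $0$.

For comparison we first recall the frequentist result. It is not used below.

\begin{theorem}[{\cite[Theorem 2]{EJZ}}]\label{thm:freq}
Assume Condition~\ref{cond}, let $x\in[0,T)$, and let $F_0$ have a continuous positive derivative $f_0$ in a neighborhood of $x$. Then
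\[
n^{1/3}(\hat F_n(x)-F_0(x))\xrightarrow{d}\kappa\argmin_{t\in\mathbb R}\{\W_1(t)+t^2\}.
\]
\end{theorem}

The next statement is Theorem~2 of \cite{GJ}, without the requirement that $\alpha$ have a bounded density.

\begin{theorem}\label{thm:bayes}
Let the prior be $\mathrm{DP}(\alpha)$, for any finite nonzero measure $\alpha$ on $[0,\infty)$. Under the hypotheses of Theorem~\ref{thm:freq}, for every $z\in\mathbb R$,
\[
\Pi\Big(n^{1/3}(\hat F_G(x)-F_0(x))\le z\Bigm| Z_1,\dots,Z_n\Big)
\xrightarrow{d}
\pb\Big(\kappa\argmin_{t\in\mathbb R}\{\W_1(t)+\W_2(t)+t^2\}\le z\Bigm|\W_1\Big).
\]
\end{theorem}

Besides Lyapunov's central limit theorem, the proof quotes two standard facts.
\begin{itemize}
\item[(A)] \cite[Theorem 3.2]{Bil}. Suppose that random vectors satisfy $V_{n,N}\xrightarrow{d}V_N$ as $n\to\infty$ for each $N$, that $V_N\xrightarrow{d}V$, and that $\lim_N\limsup_n\pb(|V_{n,N}-V_n|>\eta)=0$ for all $\eta>0$. Then $V_n\xrightarrow{d}V$.
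\item[(B)] \cite[Lemma 2.6]{KP}. A continuous Gaussian process on $\mathbb R$ whose increments all have positive variance almost surely has at most one minimizer. (This is what makes the argmin in the theorem well defined.)
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
Since $F_0$ vanishes on $(-\infty,0)$, the hypothesis on $f_0$ forces $x>0$. (A one-sided reading at $x=0$ is treated in Appendix~\ref{app:B}.) We may take $\gamma\le1$. Fix $z$ and put
\[
h:=n^{-1/3},\qquad a:=F_0(x)+zh,\qquad f:=f_0(x),\qquad \sigma^2:=p(0)^2g_0(x).
\]
The posterior probability in the theorem is $\pi_n:=\Pi(\hat F_G(x)\le a\mid Z_1,\dots,Z_n)$. We write $G\phi$ for $\int\phi\,dG$. Constants $C$ may depend on $p,F_0,G_0,T,x,z$, and may change from line to line.

\medskip\noindent\emph{Step 1: reduction to a sum of i.i.d.\ terms.}
For $s\in[0,T]$ and $y\ge0$, let $\phi_s(y):=p(s-y)\ind\{y<s\}-as$, so that $G\phi_s=H_G(s)-as$. The function $u\mapsto p(u)\ind\{u>0\}-p(0)\ind\{u>0\}$ is $\gamma$-H\"older on $(-\infty,T]$. Hence
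\begin{equation}\label{eq:key}
\big|\phi_v(y)-\phi_u(y)-p(0)\ind_{[u,v)}(y)\big|\le C(v-u)^\gamma,\qquad 0\le u\le v\le T .
\end{equation}
In particular, $s\mapsto G\phi_s$ is the sum of $p(0)G[0,s)$ and a continuous function. It is therefore bounded, left continuous and lower semicontinuous. Left continuity also makes all suprema and infima below measurable.

Take $Q\sim\mathrm{DP}(\alpha)$, $\varepsilon_0\sim\mathrm{Gamma}(|\alpha|,1)$ and $\varepsilon_1,\varepsilon_2,\ldots\sim\mathrm{Exp}(1)$, independent of each other and of the data. Then
\[
G:=\frac1S\Big(\varepsilon_0Q+\sum_{i=1}^n\varepsilon_i\delta_{Z_i}\Big),\qquad S:=\sum_{i=0}^n\varepsilon_i,
\]
is a posterior draw. Indeed, given the data, $SG$ assigns independent gamma masses with shapes $(\alpha+n\mathbb G_n)(B)$ to the cells $B$ of any finite partition. By the switch relation (Lemma~\ref{lem:switch}), the variable
\[
\Delta_n:=hS\Big(\min_{0\le s\le x}G\phi_s-\min_{x\le s\le T}G\phi_s\Big)
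\]
satisfies
\begin{equation}\label{eq:switch}
\{\Delta_n>0\}\subset\{\hat F_G(x)\le a\}\subset\{\Delta_n\ge0\}.
\end{equation}
For $t\in I_n:=[-x/h,(T-x)/h]$, define $\psi_t:=\phi_{x+th}-\phi_x$ and
\[
M_n(t):=h\sum_{i=1}^n\varepsilon_i\psi_t(Z_i),\qquad U_n^\pm:=\inf\{M_n(t):t\in I_n,\ \pm t\ge0\}.
\]
We have $hS\,G\psi_t=M_n(t)+h\varepsilon_0Q\psi_t$, and $|\psi_t|\le C$ by \eqref{eq:key}. Therefore
\begin{equation}\label{eq:prior}
|\Delta_n-(U_n^--U_n^+)|\le Ch\varepsilon_0\to0 .
\end{equation}
By \eqref{eq:H0}, the mean of $M_n$ is
\begin{equation}\label{eq:drift}
D_n(t):=h^{-2}G_0\psi_t=h^{-2}\int_x^{x+th}(F_0(s)-F_0(x))\,ds-zt\ \longrightarrow\ \tfrac12ft^2-zt,
\end{equation}
where the convergence is uniform on compact sets.

\medskip\noindent\emph{Step 2: the central limit theorem for $m$ draws.}
Fix $m\ge1$. Keep the data and take $m$ independent copies of $(Q,\varepsilon_0,\varepsilon_1,\dots)$. Mark the resulting objects with a superscript $j=1,\dots,m$. Let $\W_2^1,\dots,\W_2^m$ be independent copies of $\W_2$, independent of $\W_1$. Put
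\[
M(t):=\sigma\big(\W_1(t)+\W_2(t)\big)+\tfrac12ft^2-zt,\qquad U^\pm:=\inf_{\pm t\ge0}M(t),\qquad \Delta:=U^--U^+,
\]
and define $M^j$, $U^{\pm,j}$ and $\Delta^j$ in the same way, with $\W_2^j$ in place of $\W_2$.

Fix $s,t\in\mathbb R$. By \eqref{eq:key}, $\psi_t=p(0)e_t+O(h^\gamma)$ uniformly, where $e_t:=\ind_{[0,x+th)}-\ind_{[0,x)}$ has $G_0|e_t|=O(h)$. Since $\gamma>1/2$ and $G_0'(x)=g_0(x)$,
\[
h^{-1}G_0(\psi_s\psi_t)=p(0)^2h^{-1}G_0(e_se_t)+O(h^{\gamma}+h^{2\gamma-1})\to\sigma^2R(s,t),
\]
where $R(s,t):=\min(|s|,|t|)\ind\{st>0\}$ is the covariance of $\W_1$. Also $G_0\psi_t=O(h^2)$ by \eqref{eq:drift}, and $\ex[\varepsilon_1^j\varepsilon_1^l]=1+\ind\{j=l\}$. As $nh^2=h^{-1}$, it follows that
\[
\mathrm{Cov}\big(M_n^j(s),M_n^l(t)\big)\to(1+\ind\{j=l\})\,\sigma^2R(s,t)=\mathrm{Cov}\big(M^j(s),M^l(t)\big).
\]
The means converge by \eqref{eq:drift}. The $n$ summands are independent, and their fourth moments add up to $O(nh^4)\to0$. By Lyapunov's theorem, the finite-dimensional distributions of $(M_n^j)_{j\le m}$ converge to those of $(M^j)_{j\le m}$.

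\medskip\noindent\emph{Step 3: moments of the posterior probability.}
Define $U_{n,N}^\pm$ and $U_N^\pm$ like $U_n^\pm$ and $U^\pm$, but with $t$ restricted to the finite grid
\[
\mathcal T_N:=\{i/N^2:i\in\mathbb Z,\ |i|\le N^3\}.
\]
By Step 2, $(U_{n,N}^{\pm,j})_{j\le m}\xrightarrow{d}(U_N^{\pm,j})_{j\le m}$ for each $N$. Since $M$ is continuous and tends to $\infty$ as $|t|\to\infty$, we have $U_N^\pm\to U^\pm$ almost surely. Lemma~\ref{lem:grid} gives the remaining hypothesis of (A). Together with \eqref{eq:prior}, this shows that
\[
(\Delta_n^1,\dots,\Delta_n^m)\xrightarrow{d}(\Delta^1,\dots,\Delta^m).
\]
By (B), $M$ almost surely has a unique minimizer $\hat t$. Moreover $\hat t\ne0$, because $M(0)=0$ and $\liminf_{t\downarrow0}M(t)/t=-\infty$. So almost surely $\Delta\ne0$, and $\Delta>0$ exactly when $\hat t\ge0$.

Let $\pi:=\pb(\hat t\ge0\mid\W_1)$. The draws $G^j$ are i.i.d.\ given the data, and the $\Delta^j$ are i.i.d.\ given $\W_1$. By \eqref{eq:switch} and the portmanteau theorem,
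\[
\ex\,\pi_n^m=\pb\big(\hat F_{G^j}(x)\le a\text{ for all }j\le m\big)\longrightarrow\pb\big(\Delta^j>0\text{ for all }j\le m\big)=\ex\,\pi^m .
\]
This holds for every $m$, and polynomials are dense in $C[0,1]$. Hence $\pi_n\xrightarrow{d}\pi$.

\medskip\noindent\emph{Step 4: Brownian scaling.}
Put $\lambda:=(2\sigma/f)^{2/3}$, so that $f\lambda^2/2=\sigma\sqrt\lambda$ and $f\lambda=\kappa$. The processes
\[
\widetilde\W_i(u):=\lambda^{-1/2}\big(\W_i(z/f-\lambda u)-\W_i(z/f)\big),\qquad i=1,2,
\]
are independent two-sided standard Brownian motions, and $\widetilde\W_1$ generates the same $\sigma$-field as $\W_1$. Completing the square gives
\[
M(z/f-\lambda u)-M(z/f)=\sigma\sqrt\lambda\,\big(\widetilde\W_1(u)+\widetilde\W_2(u)+u^2\big).
\]
If $\hat u$ minimizes the right side, then $\hat t=z/f-\lambda\hat u$. Thus $\pi=\pb(\kappa\hat u\le z\mid\widetilde\W_1)$, which has the law stated in the theorem.
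\end{proof}

For $z=0$ the limit is the Bayes--Chernoff variable
\[
Z_B=\pb\Big(\argmin_{t\in\mathbb R}\{\W_1(t)+\W_2(t)+t^2\}\le0\Bigm|\W_1\Big),
\]
whose law is free of nuisance parameters. This is the case on which the recalibration of credible intervals in \cite{CG1,GJ} rests.

The argument also proves Theorem~\ref{thm:freq}. Take $m=1$, $\varepsilon_0=0$ and $\varepsilon_i=1$ for $i\ge1$. Then $G=\mathbb G_n$, and $\W_2$ drops out of the covariance in Step 2.

\section{Conclusion}

The limit theorem for the Isotonic Inverse Posterior follows from one covariance computation and one maximal inequality. The two Brownian motions arise from the identity $\ex[\varepsilon^j_1\varepsilon^l_1]=1+\ind\{j=l\}$. Its first term is shared by all posterior draws and produces $\W_1$, while its second term belongs to a single draw and produces $\W_2$. The base measure of the prior enters only through the negligible error in \eqref{eq:prior}.

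\appendix
\section{Complementary results}

We keep the notation of the proof of Theorem~\ref{thm:bayes}. The first lemma is applied there to $\ell(s)=H_G(s)-as$, for which $(\ell^\star)'_+(x)=\hat F_G(x)-a$.

\begin{lemma}\label{lem:switch}
Let $\ell$ be bounded and lower semicontinuous on $[0,T]$, and let $0<x<T$. If the difference $\min_{[0,x]}\ell-\min_{[x,T]}\ell$ is negative, then $(\ell^\star)'_+(x)>0$. If it is positive, then $(\ell^\star)'_+(x)<0$.
\end{lemma}

\begin{proof}
Suppose the difference is negative, and let $s_0<x$ minimize $\ell$. By lower semicontinuity at $x$, there is $x'<x$ with $\min_{[x',T]}\ell>\ell(s_0)$. A line through $(x',\ell(s_0))$ with small enough positive slope then lies below $\ell$. Hence $\ell^\star(x)>\ell(s_0)\ge\ell^\star(s_0)$, and convexity gives $(\ell^\star)'_+(x)>0$. If the difference is positive, the mirror argument gives $s_0>x$ with $\ell^\star(x)>\ell^\star(s_0)$, so $(\ell^\star)'_+(x)<0$.
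\end{proof}

Let $\xi_n:=M_n-D_n$. We measure subintervals of $I_n$ with the continuous, strictly increasing function
\[
\rho_n(t):=t+h^{-1}\big(G_0(x+th)-G_0(x)\big).
\]
Thus $h(\rho_n(v)-\rho_n(u))$ is the length of $[x+uh,x+vh)$ plus its $G_0$-mass, and it is at most $T+1$. We write $\|\cdot\|_4$ for the $L^4$ norm over data and weights together.

\begin{lemma}\label{lem:max}
For $n\ge2$, $[u,v]\subset I_n$ and $d:=\rho_n(v)-\rho_n(u)$,
\[
\Big\|\sup_{u\le t\le v}|\xi_n(t)-\xi_n(u)|\Big\|_4\le C\big(\sqrt d+h^{1/4}\log n\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:key} and $2\gamma\ge1$, the function $\chi:=\psi_v-\psi_u$ satisfies $|\chi|\le C$ and $G_0\chi^2\le Chd$. So the centered i.i.d.\ variables $\zeta_i:=\varepsilon_i\chi(Z_i)-G_0\chi$ have second and fourth moments at most $Chd$, and
\begin{equation}\label{eq:fourth}
\ex\big(\xi_n(v)-\xi_n(u)\big)^4\le h^4\big(n\,\ex\zeta_1^4+3n^2(\ex\zeta_1^2)^2\big)\le C(h^2d+d^2).
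\end{equation}
For $j=0,\dots,J:=\lceil2\log_2n\rceil$, cut $[u,v]$ into $2^j$ cells of equal $\rho_n$-length. Let $A_j$ be the largest absolute increment of $\xi_n$ across one of these cells. Applying \eqref{eq:fourth} to each cell and using $hd\le T+1$, we get
\[
\ex A_j^4\le 2^jC\big(h^2d\,2^{-j}+d^2\,4^{-j}\big)\le C\big(h+d^2\,2^{-j}\big).
\]
If $t$ is an endpoint of a cell of level $J$, then $[u,t]$ is made up of at most one cell from each level. Hence $|\xi_n(t)-\xi_n(u)|\le\sum_{j\le J}A_j$.

It remains to look inside a cell of level $J$. The corresponding subinterval of $[0,T]$ has length and $G_0$-mass at most $Cn^{-2}$. For $s\le t$ in the cell, \eqref{eq:key}, $p(0)>0$ and $2\gamma\ge1$ therefore give $\psi_t-\psi_s\ge-C/n$ and $G_0(\psi_t-\psi_s)\le C/n$. With $\bar\varepsilon:=n^{-1}\sum_{i=1}^n\varepsilon_i$, this yields
\[
\xi_n(t)-\xi_n(s)\ge-Ch(1+\bar\varepsilon).
\]
So on the cell, up to this error, $\xi_n$ is bounded below by its value at the left endpoint and above by its value at the right endpoint. Consequently
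\[
\sup_{u\le t\le v}|\xi_n(t)-\xi_n(u)|\le\sum_{j=0}^JA_j+Ch(1+\bar\varepsilon).
\]
The claim follows from $\|A_j\|_4\le C(h^{1/4}+2^{-j/4}\sqrt d)$ and $\|\bar\varepsilon\|_4\le\|\varepsilon_1\|_4$.
\end{proof}

\begin{lemma}\label{lem:grid}
For every $\eta>0$, we have $\lim_{N\to\infty}\limsup_{n\to\infty}\pb(|U_{n,N}^\pm-U_n^\pm|>\eta)=0$.
\end{lemma}

\begin{proof}
Since $G_0$ is bounded and differentiable at $x$, we have $|\rho_n(t)|\le C|t|$ on $I_n$ and $\rho_n(t)\to(1+g_0(x))t$. Since $F_0$ is monotone and $f>0$, there is $c>0$ with $|F_0(s)-F_0(x)|\ge4c|s-x|$ on $[0,T]$. By \eqref{eq:drift}, $D_n(t)\ge ct^2$ for all $t\in I_n$ with $|t|\ge|z|/c$. Let $N\ge|z|/c$.

\emph{Outside $[-N,N]$.} Suppose $M_n(t)\le0$ at some $t\in I_n$ with $j\le|t|\le j+1$, for an integer $j\ge N$. Then the supremum of $|\xi_n|$ over $I_n\cap[-j-1,j+1]$ is at least $cj^2$. By Lemma~\ref{lem:max} and $\xi_n(0)=0$, this supremum has fourth moment at most $Cj^2$. Markov's inequality gives
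\[
\pb\big(M_n(t)\le0\text{ for some }t\in I_n\text{ with }|t|\ge N\big)\le C\sum_{j\ge N}j^{-6}\le CN^{-5}.
\]
Off this event, the infima $U_n^\pm$ may be restricted to $[-N,N]$, because $M_n(0)=0$.

\emph{Inside $[-N,N]$.} The grid $\mathcal T_N$ cuts $[-N,N]$ into $2N^3$ cells of length $N^{-2}$. The limit in \eqref{eq:drift} varies by at most $C/N$ on each cell. So for large $N$, and then large $n$, $D_n$ varies by less than $\eta/2$ on each cell. For each cell $[u,v]$, Lemma~\ref{lem:max} and the convergence of $\rho_n$ give
\[
\limsup_{n}\pb\Big(\sup_{u\le t\le v}|\xi_n(t)-\xi_n(u)|>\eta/2\Big)\le C\eta^{-4}N^{-4}.
\]
Summing over the cells and adding the first bound, we find for large $N$ that
\[
\limsup_n\pb(|U_{n,N}^\pm-U_n^\pm|>\eta)\le CN^{-5}+C\eta^{-4}N^{-1}.\qedhere
\]
\end{proof}

\section{Remarks on the integral equation and the hypotheses}\label{app:B}

This appendix concerns only how the hypotheses are to be read.

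\emph{The value $k(0)$.} Let $K$ be the distribution function of $Y$. Equation \eqref{eq:volterra} and Condition~\ref{cond} give $s=(p(0)+o(1))K(s)$ as $s\downarrow0$. So $1/p(0)$ is the right derivative of $K$ at $0$. In particular, $K(s)>0$ for all $s>0$.

\emph{The value $g_0(x)$.} The proof in \cite{GJ} uses the relation $n^{1/3}G_0[x,x+tn^{-1/3}]\to tg_0(x)$, and differentiability of $G_0$ at $x$ is all that we use. It holds whenever $g_0$ is continuous at $x$. By dominated convergence, this is the case if $k$ is continuous on $[0,\infty)$, since $F_0$ has no atom at $x$. To see that $g_0(x)>0$, choose $b>0$ with $f_0\ge f_0(x)/2$ on $[x-b,x+b]$. For $0<s<b$,
\[
G_0(x+s)-G_0(x)=\int\big(F_0(x+s-y)-F_0(x-y)\big)k(y)\,dy\ge\tfrac12 s f_0(x)K(b).
\]

\emph{The point $x=0$.} Suppose the hypothesis on $f_0$ is read one-sidedly at $x=0$, with $F_0(0)=0$, and let $\alpha$ have a bounded density, as in \cite{GJ}. Then $G_0(s)\le F_0(s)K(s)=O(s^2)$, so $\kappa=0$ and the asserted limit is $\ind\{z\ge0\}$. This limit is correct, because $\hat F_G(0)=\inf_{0<s\le T}H_G(s)/s$ equals $0$ with probability tending to one, as we now check.

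First, $H_G\ge0$ on an interval $[0,b]$ on which $p>0$. The proof of Lemma~\ref{lem:max} also applies with $x=z=0$. Taking $[u,v]=I_n$ there shows that $SH_G(s)/n\to\int_0^sF_0$ uniformly on $[0,T]$ in probability. Hence $H_G>0$ on $[b,T]$ with probability tending to one.

Second, for $s<\min_iZ_i$ we have $SH_G(s)\le C\varepsilon_0Q[0,s)$. The variable $\varepsilon_0Q[0,s)$ is gamma with shape $O(s)$, so $\ex(\varepsilon_0Q[0,s)/s)^{1/2}=O(\sqrt s)$. By Fatou's lemma, $\liminf_{s\downarrow0}H_G(s)/s\le0$ almost surely.

\begin{thebibliography}{99}
\bibitem{Ald} Aldous, D. J. (1985). Exchangeability and related topics. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIII}, Lecture Notes in Math. 1117, 1--198. Springer.
\bibitem{Bil} Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.
\bibitem{BK} B\"ucher, A. and Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. \emph{J. Theoret. Probab.} 32, 1145--1165.
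\bibitem{CG1} Chakraborty, M. and Ghosal, S. (2021). Coverage of credible intervals in nonparametric monotone regression. \emph{Ann. Statist.} 49, 1011--1028.
\bibitem{CG2} Chakraborty, M. and Ghosal, S. (2022). Rates and coverage for monotone densities using projection-posterior. \emph{Bernoulli} 28, 1093--1119.
\bibitem{EJZ} van Es, B., Jongbloed, G. and van Zuijlen, M. (1998). Isotonic inverse estimators for nonparametric deconvolution. \emph{Ann. Statist.} 26, 2395--2406.
\bibitem{Fer} Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} 1, 209--230.
\bibitem{GJ} Gili, F. and Jongbloed, G. (2026). Semiparametric uncertainty quantification via isotonized posterior for deconvolutions. arXiv:2602.18210.
\bibitem{Gro} Groeneboom, P. (1985). Estimating a monotone density. In \emph{Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer}, Vol. II, 539--555. Wadsworth.
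\bibitem{GrJ} Groeneboom, P. and Jongbloed, G. (2023). Credible intervals and bootstrap confidence intervals in monotone regression. arXiv:2307.16168.
\bibitem{Hoe} Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} 23, 169--192.
\bibitem{KP} Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.
\bibitem{Kos} Kosorok, M. R. (2008). Bootstrapping the Grenander estimator. arXiv:0805.2470.
\bibitem{SBW} Sen, B., Banerjee, M. and Woodroofe, M. (2010). Inconsistency of bootstrap: the Grenander estimator. \emph{Ann. Statist.} 38, 1953--1977.
\end{thebibliography}

\end{document}
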